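# A Dimension-Free Generalization Error Bound for a Stochastic Gradient Descent Family via Approximate Gaussian Factors

Claude

*Autonomous unpublished manuscript*

Chen, Mo and Yang (2025) bounded the generalization error of stochastic gradient descent (SGD) with non-Gaussian noise by $\mathcal O((1+\sqrt{\log(p\sqrt n)})/\sqrt n)$, where $n$ is the sample size and $p$ the parameter dimension. Their analysis uses a convex quadratic model, and its constants grow polynomially with $p$. We prove a bound of order $\mathcal O(1/\sqrt n)$ for mini-batch SGD that contains neither $p$ nor the number of iterations. With weight decay and additive noise insertion, it holds for smooth nonconvex losses. The inserted noise may have any centered coordinate law of finite positive variance, including a discrete one, provided the learning rate is below an inverse power of $\log p$. We show that a restriction of this form is necessary. The proof extracts a Gaussian summand from the accumulated noise, with an error far smaller than that of a full Gaussian approximation.

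**Keywords:** stochastic gradient descent, non-Gaussian noise, nonconvex loss, KL-divergence, generalization bound.

## 1. Introduction

Over-parameterized models are commonly trained by running SGD for a long time on a nonconvex objective. A generalization bound for this situation should stay finite as both the dimension and the number of iterations grow. Bounds based on model complexity generally depend on the dimension. Bounds based on stability generally depend on the number of iterations, unless the objective is strongly convex (Hardt *et al.*, 2016).

Gaussian noise together with weight decay removes both dependencies (Mou *et al.*, 2018). That argument compares a noise density with its translates, and it breaks down for discrete noise, whose translates are typically mutually singular. Chen *et al.* (2025) treated non-Gaussian noise by approximating the limiting parameter distribution with a Gaussian one. They called the resulting class of algorithms $\mathcal U$-SGD. Our aim is to remove the convexity, the logarithm and the dimension from their bound.

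**Contributions.**

- We prove an $\mathcal O(\sqrt{(1+\log(1/\delta))/n})$ bound at confidence $1-\delta$ for every iterate of mini-batch SGD and for its limiting distribution. It holds when the Hessian is non-degenerate (Proposition 1), and for indefinite Hessians when the noise has an approximate Gaussian factor (Proposition 2). Other bounded unbiased gradient estimates add a term of order $\alpha\min\{1,\sqrt{p/n}\}$, where $\alpha$ is the learning rate.
- We show that weight decay creates such a factor from every noise with i.i.d. coordinates of finite positive variance (Proposition 3). The nonconvex bound therefore holds in dimensions up to $\exp(\alpha^{-c})$ (Proposition 4).
- We show that the bound fails for Rademacher noise in dimension $\exp(\mathcal O(\alpha^{-1}\log\alpha^{-1}))$ (Proposition 5).

**Related work.** Li *et al.* (2020) allow noise with a log-Lipschitz density, with bounds that grow in time. Zhu *et al.* (2023) obtain time-uniform nonconvex bounds in expectation, for noise with a continuous and everywhere positive density. Their constants depend on the ergodicity rate of the chain. Harel *et al.* (2025) need a stationary law of Gibbs form. Dupuis *et al.* (2025) treat Poissonized algorithms that are absolutely continuous with respect to a prior.

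Without inserted noise, Park *et al.* (2022) obtain $\mathcal O(\sqrt{\log n\log(nP)/n})$ for losses with $P$ strongly convex pieces. For a general smooth loss, $P$ is exponential in $p$. Tuci *et al.* (2026) use the dimension of a random attractor, together with a mutual information term or a stability hypothesis. Sharp Gaussian approximation rates are known for contractive dynamics (Seo, 2026; Zhang and Xie, 2026), but these errors do not vanish with $n$. We know of no earlier dimension-free, time-uniform bound that tends to zero for discrete noise and general smooth nonconvex losses.

Our proof borrows several ideas. Auxiliary distributions of small divergence appear in Neu *et al.* (2021) and Viallard *et al.* (2024), and chaining of information bounds in Asadi *et al.* (2018). Park *et al.* (2022) use a restarted trajectory that sees few samples. Absorbing a displacement into Gaussian noise follows Feldman *et al.* (2018). Tracking a system through finitely many modes or bits goes back to Foias and Prodi (1967) and to control theory (Liberzon and Mitra, 2018). Lemma 2 adapts the recurrence method of Pisot, as used by Konyagin (1992).

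## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive constants, absolute unless stated otherwise. The constant $c_0$ is fixed, absolute and sufficiently small.

The sample is $\mathcal S=(z_1,\dots,z_n)\sim\mathcal D^n$. Performance is measured by a loss $\ell(\theta,z)\in[0,1]$, with population and empirical averages $L$ and $L_{\mathcal S}$. Training uses a loss $f(\theta,z)$, possibly equal to $\ell$, with averages $F$ and $F_{\mathcal S}$. Starting from a fixed $\theta_0\in\mathbb R^p$, the algorithm is

$$\theta_{t+1}=\theta_t-\alpha(H\theta_t+\hat g_t+\eta_t).\tag{1}$$

Here $H$ is a fixed symmetric matrix, and $H=\lambda I$ is weight decay. The inserted noises $\eta_t$ are i.i.d., independent of the sample and of all other randomness, and may be zero.

**$\mathcal U$-SGD family.** We use the following version of the family.

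**Assumption 1.** The iterates lie in a closed convex set $\Theta\subseteq\mathbb R^p$, and the following conditions hold.

1. Smoothness: $0\prec\lambda I\preceq H\preceq\beta I$. On $\Theta$, each $\ell(\cdot,z)$ and $f(\cdot,z)$ has gradient bounded by $G$, and a $\gamma$-Lipschitz Hessian bounded by $\beta$.
2. Unbiasedness and boundedness: $\hat g_t$ is a function of $\mathcal S,\theta_0,\dots,\theta_t$ and a fresh random seed. Its mean over the seed is $\nabla F_{\mathcal S}(\theta_t)$, and $\|\hat g_t\|\le G$.
3. Learning rate: $\alpha\lambda\le c_0\chi^{-3}$, where $\chi=(\beta^2+\gamma G)/\lambda^2$.

In the *mini-batch case*, $\hat g_t$ averages $\nabla f(\theta_t,z_i)$ over a fresh uniformly chosen set of $b$ indices, with $1\le b\le n$. In that case we put $v=0$. Otherwise, $v\le G$ is such that $v^2$ bounds the total variance of $\hat g_t$ over its seed.

We study

$$\mathcal E_T=\mathbb E\big[\,|L(\theta_T)-L_{\mathcal S}(\theta_T)|\ \big|\ \mathcal S\big].$$

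This dominates $|L(P_T)-L_{\mathcal S}(P_T)|$, where $P_T$ is the law of $\theta_T$ given $\mathcal S$. We allow $T=\infty$ whenever $P_T$ has a weak limit for almost every sample. Our bounds have the form

$$\mathcal B(d)=C\chi^4\Big(1+\frac{G^2}{\lambda}\Big)\left[\sqrt{\frac{1+d+\log(1/\delta)}{n}}+\frac{\alpha\lambda v^2}{G^2}\min\Big\{1,\sqrt{\frac pn}\Big\}\right].\tag{2}$$

In the mini-batch case the second term is absent, so $p$ does not appear.

## 3. Generalization bound of $\mathcal U$-SGD

The argument has two steps, carried out in Section 5.

1. We construct increasingly accurate approximations of $\theta_T$, each carrying little information about $\mathcal S$.
2. We bound the change in generalization error between consecutive approximations and sum the changes.

### 3.1. Non-degenerate Hessian

**Proposition 1.** *Under Assumption 1, for every $T$ and $\delta\in(0,1)$, the probability that $F_{\mathcal S}$ is convex on $\Theta$ and $\mathcal E_T>\mathcal B(0)$ is at most $\delta$.*

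**Remark 1.** (*Comparison with existing work*) Take $\Theta$ compact, $\eta_t=0$, $H=\lambda I$ and $f=\ell-\frac\lambda2\|\theta\|^2$. Then (1) is plain SGD on $L_{\mathcal S}$, and convexity of $F_{\mathcal S}$ means $\nabla^2L_{\mathcal S}\succeq\lambda I$. This is the non-degenerate setting of Chen *et al.* (2025, Proposition 2).

Their deviation term is a multiple of $\alpha^2\Gamma\operatorname{tr}(\Sigma_{\mathcal S}^{-1})/(\lambda\sqrt n)$. Here $\Sigma_{\mathcal S}$ is the limiting covariance, and $\Gamma$ bounds the cubed sup norm of the gradient noise. For i.i.d. noise of total variance $v^2$ in their model, $\operatorname{tr}\Sigma_{\mathcal S}\le\alpha v^2/\lambda$ and $\Gamma\ge(v^2/p)^{3/2}$. The quantity above is therefore at least $\alpha v\sqrt{p/n}$.

The corresponding term in (2) stays bounded as $p\to\infty$ and vanishes for mini-batches. We also need no hypothesis on $\Sigma_{\mathcal S}$, and $1/\delta$ is replaced by $\log(1/\delta)$. For mini-batches and individually strongly convex losses, the rate $n^{-1/2}$ already follows from stability (Hardt *et al.*, 2016; Bousquet *et al.*, 2020). The main new case is the next one.

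### 3.2. Degenerate and indefinite Hessian

**Definition 1.** A random vector $X$ has a *$(w,\varrho)$ Gaussian factor* if it can be coupled with independent vectors $Z\sim N(0,I)$ and $V$ so that $\mathbb E\|X-wZ-V\|^2\le\varrho^2$.

The law of $V$ is unrestricted. Put $A=I-\alpha H$ and let

$$X_j=-\alpha\sum_{u<j}A^{j-1-u}\eta_u$$

be the noise accumulated in $j$ steps.

**Assumption 2.** We have $\Theta=\mathbb R^p$. For some $j\le c_0\chi^{-3/2}/(\alpha\lambda)$, the vector $X_j$ has a $(w,\varrho)$ Gaussian factor with $w>0$ and $\varrho\le c_0G/(\lambda\chi)$.

**Proposition 2.** (Generalization error bound without convexity) *Under Assumptions 1 and 2, for every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathcal S$,*

$$\mathcal E_T\le\mathcal B(d),\qquad d=\frac{G^2}{\lambda^2w^2}.$$

**Remark 2.** The bound concerns the actual iterate, whose law may be purely atomic. It requires neither convergence nor mixing. The error $\varrho$ only has to be below a fixed threshold and does not enter the bound. Hence the bound tends to zero with $n$ at a fixed learning rate. The order $n^{-1/2}$ is optimal, as a loss independent of $\theta$ shows.

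## 4. $\mathcal U$-SGD with additive noise insertion

An unweighted sum of lattice variables remains on a lattice. The geometric weights produced by weight decay fill the gaps down to a very fine scale.

**Proposition 3.** (Gaussian factor) *Let $\xi_i$ be i.i.d. real variables with a centered law $\nu$ of variance one. There are $C,c>0$, depending only on $\nu$, with the following property. For every real $N\ge C$ and every integer $j\in[CN^{9/10},N]$, the sum $\sum_{i<j}(1-1/N)^i\xi_i$ has a $\big(c\sqrt j,\ \exp(-cN^{1/20})\big)$ Gaussian factor.*

For inserted noise of size $s$ per coordinate, define

$$\kappa=\frac{G^2}{\alpha\lambda s^2}.$$

In the Langevin scaling $s^2\propto1/\alpha$, this is a constant proportional to the inverse temperature.

**Proposition 4.** (Generalization error bound for arbitrary noise) *Let Assumption 1 hold with $\Theta=\mathbb R^p$.*

*(i) Let $H=\lambda I$, and let the coordinates of $\eta_t/s$ be i.i.d. with a centered law $\nu$ of variance one. There are $c_\nu,C_\nu>0$, depending only on $\nu$, such that if*

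$$\alpha\lambda\le c_\nu\big(\chi+\log(1+p/\kappa)\big)^{-20},\tag{3}$$

*then Assumption 2 holds with $d\le C_\nu\chi^{3/2}\kappa$. In particular, in the mini-batch case, for every $n$, $b$ and $T$, with probability at least $1-\delta$,*

$$\mathcal E_T\le C_\nu\chi^5\Big(1+\frac{G^2}\lambda\Big)\sqrt{\frac{1+\kappa+\log(1/\delta)}{n}}.\tag{4}$$

*(ii) Let $H$ be general, and let $\eta_t/s$ have any fixed centered law on $\mathbb R^p$ with finite covariance at least $I$. For fixed $\kappa$, the same conclusions hold with absolute constants for all sufficiently small $\alpha$. The threshold on $\alpha$ does not depend on $n$ or $T$.*

Part (i) covers the uniform, exponential and binomial noises in the experiments of Chen *et al.* (2025). A condition like (3) cannot be avoided.

**Proposition 5.** *Let $N\ge2$ and $n\ge1$ be integers. Take $H=I$, $\alpha=1/N$, full batches, and independent noise coordinates uniform on $\{\pm\sqrt N\}$. There is a problem with $f=\ell$, with $G,\beta,\gamma,\kappa$ equal to absolute constants, and with $\log p\le CnN\log N$, such that $\mathcal E_{nN}\ge1/20$ with probability at least $1/2$.*

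**Remark 3.** Taking $n$ to be a large constant shows that the exponent 20 in (3) cannot be replaced by any number below 1. We have not optimized this exponent, the powers of $\chi$ or the numerical constants, which are very large. For exactly Gaussian noise, Mou *et al.* (2018) need less smoothness and no condition (3).

## 5. Proof of propositions

### 5.1. Reduction common to Propositions 1 and 2

**Normalization.** Measure lengths in units of $G/\lambda$ and gradients in units of $G$, and divide $\ell$ by $1+G^2/\lambda$. We may then assume $G=\lambda=1$, so that $\chi=\beta^2+\gamma$.

It suffices to treat finite $T$. Indeed, $\Delta=L-L_{\mathcal S}$ is bounded and continuous, so the case $T=\infty$ follows by Fatou's lemma.

Fix an event $\mathcal A$, determined by $\mathcal S$, of probability at least $\delta$. For Proposition 1, assume also that $F_{\mathcal S}$ is convex on $\mathcal A$. **In Sections 5.1–5.3 the process is conditioned on $\mathcal A$.** We will prove $\mathbb E|\Delta(\theta_T)|\le\mathcal B(d)$, with $d=0$ for Proposition 1. If the exceptional event in either proposition had probability above $\delta$, taking it as $\mathcal A$ would give a contradiction.

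**Parameters.** Choose a small absolute constant $c_1$, and then $c_0$ much smaller. Put

$$k=\lfloor c_1/(\alpha\chi)\rfloor,\quad \tau=k\alpha,\quad K_0=1+d+\log(1/\delta),\quad \varepsilon=\sqrt{K_0/n}+\alpha v^2.$$

Then $c_1/(2\chi)\le\tau\le c_1/\chi$ and $\alpha\le\tau^3/2$. If $\sqrt{K_0/n}>\tau^3/2$, the bound is trivial. Otherwise let $\bar m\ge1$ be the largest integer with $\tau^{2\bar m+1}\ge\varepsilon$. For $1\le m\le\bar m$, set $r_m=\tau^m$ and $K_m=Cm^3\tau^{-2}K_0$. Since $\beta^2\le1/\tau$,

$$\varepsilon\le r_m^2,\qquad \beta^2K_m/n\le Cr_m^2,\qquad r_{\bar m}^2\le\varepsilon\tau^{-3}.\tag{5}$$

Let $\psi(t)=e^{\alpha(T-t)/4}$. Let $t_m$ be the largest nonnegative multiple of $k$ with $r_m^2\psi(t_m)\ge1$, or $0$ if there is none. The times $t_m$ are nonincreasing in $m$.

Let $Y_t=A^t\theta_0+X_t$. This process is independent of $\mathcal S$, and $\|\theta_t-Y_t\|\le1$ because $\|A\|\le1-\alpha$.

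**Free steps.** In the mini-batch case, put $y=\alpha\sqrt n/b$. If $y>1$, set $t_*=\max\{0,T-\lceil4\alpha^{-1}\log y\rceil\}$. In all other cases set $t_*=T$. When $t_*<T$, the number of samples used at times $t_*\le u<T$ is at most $\sqrt n(4\log y+1)/y\le3\sqrt n$.

Let $h_u=\nabla F$ for $u<t_*$. For $u\ge t_*$, let $h_u$ be the gradient of the mini-batch loss used at time $u$. A *free step* of an auxiliary trajectory is

$$x_{u+1}=Ax_u-\alpha(h_u(x_u)+\eta_u).$$

During a free step, the error $e_u=\theta_u-x_u$ satisfies

$$e_{u+1}=e_u-\alpha(H+J_u)e_u-\alpha(q_u+\mu_u).\tag{6}$$

For $u<t_*$, the matrix $J_u$ is the average of $\nabla^2F_{\mathcal S}$ on the segment $[x_u,\theta_u]$, and

$$q_u=(\nabla F_{\mathcal S}-\nabla F)(x_u),\qquad \mu_u=\hat g_u-\nabla F_{\mathcal S}(\theta_u).$$

For $u\ge t_*$, the matrix $J_u$ is the corresponding average of the mini-batch Hessian, and $q_u=\mu_u=0$.

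The $\mu_u$ are martingale differences. In the mini-batch case, $\mathbb E\|\mu_u\|^2\le1/b$ and $\psi(u)\ge y$ for $u<t_*$. Hence, in all cases,

$$\alpha\mathbb E\|\mu_u\|^2\le\varepsilon\psi(u)\le r_m^2\psi(u).\tag{7}$$

**What must be constructed.** We will construct trajectories $x^1,\dots,x^{\bar m}$ in $\Theta$, called *levels*, and random records $\mathcal T_1,\dots,\mathcal T_{\bar m}$, with two properties.

- **(A)** The levels $x^1,\dots,x^m$ from time $t_m$ on are determined by $\mathcal T_m$ and $(z_i)_{i\in I}$. Here $I$ is determined by $\mathcal T_m$ and $|I|\le3\sqrt n$. The law of $(\mathcal S,\mathcal T_m)$ has KL-divergence at most $K_m$ from a product law $\mathcal D^n\otimes Q_m$.
- **(B)** $\mathbb E\|\theta_T-x^m_T\|^2\le Cr_m^2$.

The set $I$ will consist of the recorded mini-batch indices used from time $t_*$ on.

**Lemma 1.** *Assume (A). Let $\phi$ be a function of $z$ with values in a normed space, bounded by $B$ and determined by $\mathcal T_m$ and $(z_i)_{i\in I}$. Put*

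$$W=\Big\|\frac1n\sum_i\phi(z_i)-\mathbb E_{z\sim\mathcal D}\,\phi(z)\Big\|.$$

*Suppose that, for each fixed value of $\phi$ and an independent sample, this norm has mean at most $W_0$. Then $\mathbb E(W-W_0)_+^2\le CB^2K_m/n$.*

*Proof.* Under $\mathcal D^n\otimes Q_m$, condition on $\mathcal T_m$ and $(z_i)_{i\in I}$. The centered terms with $i\in I$ contribute at most $6B/\sqrt n$. The norm of the remaining part has mean at most $W_0$ by Jensen's inequality, and it has bounded differences $2B/n$. By McDiarmid's inequality, $U=cn(W-W_0)_+^2/B^2$ satisfies $\mathbb Ee^U\le2$ under the product law. Now apply the change-of-measure inequality $\mathbb E_PU\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^U$. ∎

For Euclidean-valued $\phi$ we may take $W_0=B/\sqrt n$, which gives $\mathbb EW^2\le CB^2K_m/n$.

**Properties (A) and (B) imply the bound.** Lemma 1 gives $\mathbb E|\Delta(x^1_T)|\le C\sqrt{K_1/n}$. Next apply it to

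$$\phi=\frac{\ell(x_T^m,\cdot)-\ell(x_T^{m-1},\cdot)}{\|x_T^m-x_T^{m-1}\|},$$

with $0/0=0$. By (B) and the Cauchy–Schwarz inequality,

$$\mathbb E|\Delta(x_T^m)-\Delta(x_T^{m-1})|\le Cr_{m-1}\sqrt{K_m/n}.$$

Summing over $m$ gives

$$\mathbb E|\Delta(x)|\le C\tau^{-1}\sqrt{K_0/n},\qquad x=x_T^{\bar m}.\tag{8}$$

To pass from $x$ to $\theta_T$, define, for $e\ne0$ with $x+e\in\Theta$,

$$R_e(z)=\frac{\ell(x+e,z)-\ell(x,z)-\langle\nabla\ell(x,z),e\rangle}{\min\{\|e\|,\|e\|^2\}}.$$

These functions are bounded by $2\beta$. Write $e=tu$ with $\|u\|=1$.

- For $t\le1$, Taylor's formula with integral remainder shows that $R_{tu}$ is $C\chi$-Lipschitz in $(t,u)$.
- For $t\ge1$, it is $C$-Lipschitz in $(t,u)$ and lies within $1/t$ of $-\langle\nabla\ell(x,\cdot),u\rangle$.

The class therefore has sup-norm covering numbers at most $(C\chi/\epsilon)^{Cp}$ for $\epsilon\le1$. By Dudley's entropy bound, Lemma 1 applies to $\phi=(R_e)_e$ in the supremum norm, with $W_0=C\chi\min\{1,\sqrt{p/n}\}$.

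For $e=\theta_T-x$ we have

$$|\Delta(\theta_T)-\Delta(x)|\le\big(\|\nabla\Delta(x)\|+(W-W_0)_+\big)\|e\|+W_0\|e\|^2.$$

The expectation is at most $C\beta r_{\bar m}\sqrt{K_{\bar m}/n}+CW_0r_{\bar m}^2$. Together with (5) and (8), this proves $\mathbb E|\Delta(\theta_T)|\le\mathcal B(d)$.

### 5.2. Proof of Proposition 1

Up to time $t_m$, let $x^m_t$ be the projection of $Y_t$ onto $\Theta$. Afterwards, let it take free steps, each followed by projection onto $\Theta$. Let $\mathcal T_m$ list all inserted noises and all mini-batch index sets. These are independent of $\mathcal S$, so the divergence in (A) is at most $\log(1/\delta)$.

By convexity, the conditional mean of $J_u$ is positive semidefinite. Projection does not increase the error. Squaring (6) and using $\alpha\beta^2\le c_0$ gives

$$\mathbb E\|e_{u+1}\|^2\le(1-\alpha/2)\mathbb E\|e_u\|^2+C\alpha\,\mathbb E\big[\|q_u\|^2+\alpha\|\mu_u\|^2\big].$$

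By Lemma 1, (5) and (7), the last term is at most $C\alpha r_m^2\psi(u)$. Initially $\|e_{t_m}\|^2\le r_m^2\psi(t_m)$, because this error is at most one and vanishes if $t_m=0$. Since $\psi(u+1)\ge(1-\alpha/4)\psi(u)$, induction gives $\mathbb E\|e_u\|^2\le Cr_m^2\psi(u)$. This proves (B). ∎

### 5.3. Proof of Proposition 2

Here $d=w^{-2}$. Our choice of constants ensures

$$\varrho\le\tau,\qquad \beta j/k\le1/8,\qquad 6\gamma\tau\le1/8.$$

**Step 1: the averaged Hessian has few unstable directions.** For $i\ge j$, the vector $X_i$ is a copy of $X_j$ plus an independent vector. It therefore has a $(w,\varrho)$ Gaussian factor, with some remainder $V_i$. Define

$$M_z(x)=\frac1k\sum_{i=j}^{k-1}\mathbb E_{Z,V_i}\nabla^2f(A^ix+wZ+V_i,z).$$

Let $M(x)$ and $M_{\mathcal S}(x)$ be its population and empirical averages over $z$.

Gaussian integration by parts gives

$$\mathbb E\nabla^2f(y+wZ,z)=w^{-1}\mathbb E[\nabla f(y+wZ,z)Z^\top].$$

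The coordinates of $Z$ are orthonormal in $L^2$. Bessel's inequality therefore bounds the Frobenius norm of this matrix by $1/w$. Thus

$$\|M_z(x)\|\le\beta,\qquad\|M_z(x)\|_F\le\sqrt d.\tag{9}$$

Let $\Pi(x)$ project onto the eigenspaces of $M(x)$ with eigenvalues below $-1/4$. By (9), its rank is at most $16d$.

Consider the ball of radius $4\tau$ in the range of $\Pi(x)$. Choose an $(r_m/\beta)$-net $\mathcal N_m(x)$ of this ball that contains $0$ and has at most $(3\beta/r_m)^{16d}$ points. The choice can be made measurably in $x$, and it does not use $\mathcal S$.

**Step 2: construction of the levels.** Divide time into blocks of length $k$. For each block, couple its inserted noises with a pair $(Z,V)$ realizing the Gaussian factor of its accumulated noise. Do this independently across blocks, and independently of $\mathcal S$ and the seeds. At a block boundary $t$, let $\mathcal F_t$ be generated by $\mathcal S$ and all randomness of earlier blocks.

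All levels start at $\theta_0$. Write $x^{\bar m+1}=\theta$ and $e^m=\theta-x^m$. At the start $t$ of a complete block, let $\sigma$ be the largest $m\le\bar m$ such that $t<t_m$ or $\|e_t^m\|>4\tau$. If there is none, put $\sigma=0$.

- Each level $m\le\sigma$ *resets*: it sets $x^m_{t+k}=A^kx^{\sigma+1}_t+wZ+V$. Its values inside the block are not needed.
- Each level $m>\sigma$ *tracks*: it adds to $x_t^m$ the point of $\mathcal N_m(x^m_t)$ nearest to $\Pi(x_t^m)e_t^m$, and then takes $k$ free steps.

In a final incomplete block, all levels take free steps.

Since $\|\hat g_u\|\le1$ and $\varrho\le\tau$, a resetting level satisfies

$$\mathbb E\big[\|e^m_{t+k}\|^2\mid\mathcal F_t\big]\le(\|e_t^{\sigma+1}\|+2\tau)^2\le36\tau^2.\tag{10}$$

For a tracking level, the correction does not increase the error, because the net contains $0$. The free steps then add at most $2\tau$. Hence $\mathbb E\|e_t^m\|^2\le36\tau^2\le1$ at every block boundary.

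**Step 3: proof of (A).** At time $t_m$, the levels $1,\dots,m$ share one position. This position is the first entry of $\mathcal T_m$. For each later complete block, the record contains:

1. the integer $\min\{\sigma,m\}$, and the labels of the net points used by tracking levels up to $m$;
2. the mini-batch index sets, in the mini-batch case;
3. the inserted noises and $(Z,V)$ if $\sigma<m$, but only the pair
$$\big(Z+w^{-1}A^k(x_t^{\sigma+1}-x_t^m),\ V\big)$$
if $\sigma\ge m$.

For the incomplete block, it contains the inserted noises and index sets.

These entries and $(z_i)_{i\in I}$ determine the first $m$ levels. If $\sigma<m$, the resetting levels move using $x_t^{\sigma+1}$, which is already known. If $\sigma\ge m$ and $(Z',V)$ is the recorded pair, all $m$ levels move to $A^kx^m_t+wZ'+V$.

Define $Q_m$ by making the first entry and the blocks independent. In each block, item 1 is uniform over a fixed finite set of labels, repeating net points if necessary. Items 2 and 3 have the laws of the unshifted variables. The first entry has the law of $A^kY_{t_m-k}+wZ+V$, or equals $\theta_0$ if $t_m=0$.

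Apply the chain rule for KL-divergence. By convexity, each conditional divergence can be bounded after conditioning on all of $\mathcal F_t$. The contributions are as follows.

- The sample costs at most $\log(1/\delta)$.
- The first entry costs at most $(1+4\tau)^2/(2w^2)\le2d$. Indeed, $\|x_t^{\sigma+1}-Y_t\|\le1+4\tau$ at $t=t_m-k$, and $Y_t$ is independent of $\mathcal S$.
- In each block, item 1 costs at most $\log(m+1)+16dm\log(3\beta/r_m)$.
- The Gaussian shift in item 3 costs at most $\frac d2\mathbb E(4\tau+\|e_t^m\|)^2\le2d$.
- The unshifted variables cost nothing.

There are at most $8m\tau^{-1}\log(1/\tau)+2$ blocks after $t_m$. The total is therefore at most

$$\log(1/\delta)+C(1+d)m^3\tau^{-1}\log^2(1/\tau)\le K_m.$$

**Step 4: contraction in a tracking block.** Fix a tracking level $m$. Put $x=x_t^m$, and let $e$ be its error just after the correction. Then $\|e\|\le\|e_t^m\|\le4\tau$ and $\|\Pi(x)e\|\le r_m/\beta$. Consequently

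$$\langle e,M(x)e\rangle\ge-\tfrac14\|e\|^2-r_m^2.\tag{11}$$

After $i$ steps, both trajectories are within $5\tau$ of $A^ix+X_i$, where $X_i$ is now formed from this block's noise. Mini-batches are independent of that noise. The Lipschitz continuity of the Hessian thus gives

$$\Big\|\frac1k\sum_u\mathbb E[J_u\mid\mathcal F_t]-M_{\mathcal S}(x)\Big\|\le5\gamma\tau+\gamma\varrho+\frac{\beta j}k\le\frac14.\tag{12}$$

Sums over $u$ run over the block.

Let $\Xi$ be the largest norm of a partial sum of $\alpha\sum_u(q_u+\mu_u)$. Since $2\beta\tau\le1/2$, equation (6) gives, throughout the block,

$$\|e_u\|\le2(\|e\|+\Xi),\qquad\|e_u-e\|\le4\beta\tau\|e\|+2\Xi.\tag{13}$$

By the Cauchy–Schwarz and Doob inequalities,

$$\mathbb E[\Xi^2\mid\mathcal F_t]\le\alpha\sum_u\mathbb E\big[2\tau\|q_u\|^2+8\alpha\|\mu_u\|^2\mid\mathcal F_t\big].\tag{14}$$

Expanding the square around $e$ and using (13),

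$$\|e_{t+k}\|^2\le\|e\|^2-2\alpha\sum_u\langle e,(H+J_u)e+q_u+\mu_u\rangle+C(\beta^2\tau^2\|e\|^2+\Xi^2).$$

Put $D=\|M_{\mathcal S}(x)-M(x)\|$. Since $\|e\|\le1$,

$$D\|e\|^2\le\tfrac1{16}\|e\|^2+4D^2,\qquad|\langle e,q_u\rangle|\le\tfrac1{16}\|e\|^2+4\|q_u\|^2.$$

Take conditional expectations and use $H\succeq I$, (11), (12) and (14). The coefficient of $\|e\|^2$ is at most $1-\frac34\tau+C\beta^2\tau^2\le1-\tau/2$. We obtain

$$\begin{aligned}\mathbb E[\|e^m_{t+k}\|^2\mid\mathcal F_t]\le{}&(1-\tau/2)\|e_t^m\|^2+C\tau(r_m^2+D^2)\\&+C\alpha\sum_u\mathbb E[\|q_u\|^2+\alpha\|\mu_u\|^2\mid\mathcal F_t].\end{aligned}\tag{15}$$

Set $D=q_u=0$ when level $m$ resets. By (9), Lemma 1 applies to $D$ with $B=\beta$ and $W_0=\sqrt{d/n}$. It also applies to $q_u$ with $B=1$. With (5), this gives

$$\mathbb ED^2+\mathbb E\|q_u\|^2\le C\beta^2K_m/n\le Cr_m^2.\tag{16}$$

**Step 5: proof of (B).** Suppose level $m$ resets at a time $t\ge t_m$. Then $t\ge t_\sigma$, so $\|e_t^\sigma\|>4\tau$. The middle expression in (10) is then at most

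$$\tfrac12\|e_t^\sigma\|^2+2\|e_t^{\sigma+1}\|^2\le\tfrac12\|e_t^m\|^2+2\sum_{m'>m}\|e_t^{m'}\|^2.$$

Write $a_m(t)=\mathbb E\|e_t^m\|^2$. Combining this inequality with (7), (15) and (16), we get, for $t\ge t_m$,

$$a_m(t+k)\le(1-\tau/2)a_m(t)+2\sum_{m'>m}a_{m'}(t)+C\tau r_m^2\psi(t).$$

We also have

$$a_m(t_m)\le r_m^2\psi(t_m),\qquad \sum_{m'>m}r_{m'}^2\le2\tau^2r_m^2,\qquad \psi(t+k)\ge(1-\tau/4)\psi(t).$$

Take $\tau\le1/32$ and $C_*=\max\{1,8C\}$. Then $C_*(1-\tau/2+4\tau^2)+C\tau\le C_*(1-\tau/4)$. Induction over the blocks, simultaneously for all levels, gives $a_m(t)\le C_*r_m^2\psi(t)$ for $t\ge t_m$.

Estimates (13) and (14), and the bound on $q_u$ in (16), do not require a small initial error. Applying them in the final incomplete block gives $a_m(T)\le Cr_m^2$. ∎

### 5.4. Proof of Proposition 3

Put $a=1-1/N$, $M=N^{1/20}$ and $J=\lceil N^{4/5}\rceil$. Write $[\![x]\!]$ for the distance from $x$ to $\mathbb Z$. Throughout, $N$ is sufficiently large. For $i\le N$ we have $a^i\ge1/4$ and $i/(2N)\le1-a^i\le i/N$.

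We use two published results.

- A nonzero algebraic integer of degree at most $D$ that is not a root of unity has a conjugate of modulus at least $1+cD^{-3}$. This is a weak form of the theorem of Blanksby and Montgomery (1971).
- A log-concave density on $\mathbb R$ with variance one is at least $1/8$ at its mean (Lovász and Vempala, 2007, Lemma 5.5).

**Lemma 2.** *Fix $\omega_0\in(0,1)$. For all sufficiently large $N$ and all $\omega\in[\omega_0,e^M]$,*

$$\sum_{i<J}[\![\omega a^i]\!]^2\ge cM^2.$$

*Proof.* First let $\omega\le\sqrt N$, and put $h=\lfloor\min\{J/2,N/(4\omega)\}\rfloor$. For $i<J/2$, the difference $\omega a^i-\omega a^{i+h}$ lies in $[c\omega_0N^{-1/5},1/4]$. The sum is therefore at least $c\omega_0^2N^{2/5}$, which suffices.

Now let $\omega>\sqrt N$. Put $h=\lceil N^{0.55}\rceil$ and $J_0=\lceil10Mh\rceil$. There are at least $cN^{1/5}=cM^4$ disjoint windows of $J_0$ consecutive indices. It suffices to find, in each window, a term at distance at least $2^{-53}/M$ from $\mathbb Z$.

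Suppose that some window has no such term. After shifting indices, $\sqrt N/4\le\omega\le e^M$, and there are integers $y_i$ with

$$|y_i-\omega a^i|<2^{-53}/M\qquad(0\le i<J_0).$$

For a polynomial $P(x)=\sum_lP_lx^l$, write $(P*y)_i=\sum_lP_ly_{i+l}$.

*A short recurrence.* For $B\in\{1,2^{50}\}$, let $D_B=\lceil2\log\omega/\log(B+1)\rceil\le3M$. At least $\omega^2$ polynomials have degree at most $D_B$ and coefficients in $\{0,\dots,B\}$. Their values at $a$ lie in $[0,B(D_B+1)]$. Hence the difference $P_B\ne0$ of two of them satisfies $|\omega P_B(a)|\le1/2$. Whenever it involves only indices in the window, the integer $(P_B*y)_i$ has modulus below one, so it vanishes.

The leading coefficient of $P_1$ is $\pm1$. Extend $y$ to all $i\ge0$ by the recurrence $P_1*y=0$. The monic minimal polynomial $R$ of this sequence divides $P_1$. It therefore has integer coefficients, and its roots have modulus below 2.

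The sequence $P_{2^{50}}*y$ satisfies the same recurrence and has at least $D_1$ initial zeros. It vanishes identically, so $R$ divides $P_{2^{50}}$. Its degree $D$ thus satisfies $D\le M$ and $2^D\le E$, where $E=\omega^{1/20}$.

*The nonzero roots of $R$ are roots of unity.* Let $\zeta\ne0$ be a root, and put $y'=(R(x)/(x-\zeta))*y$. Then $y'_i=y'_0\zeta^i$. Moreover $y'_0\ne0$, since a rational sequence has the same minimal polynomial over $\mathbb Q$ and over $\mathbb C$.

The number $y'_0$ lies in $\mathbb Z[\zeta]$. Its conjugates, and all $y'_i$ with $i\le J_0/2$, have modulus at most $2\omega3^D\le e^{3M}$. Its norm is a nonzero integer, so $|y'_0|\ge e^{-3M(D-1)}$. It follows that $|\zeta|^{\lfloor J_0/2\rfloor}\le e^{3M^2}$, and hence $|\zeta|\le1+CN^{-1/2}$.

The same holds for every conjugate of $\zeta$. Since $D^{-3}\ge N^{-0.15}$, the Blanksby–Montgomery theorem shows that $\zeta$ is a root of unity.

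*The contradiction.* Remove all factors $x-1$ from $R$, and call the result $R_1$. A root of unity of degree at most $D$ has order at most $2D^2$. Every root of $R_1$ is therefore at distance at least $D^{-2}$ from 1. Since $R_1(1)$ is a nonzero integer,

$$|R_1(a)|\ge(1-D^2/N)^D\ge1/2.$$

Put $\pi=R_1*y$ and $\omega'=\omega R_1(a)$. The coefficients of $R_1$ have absolute sum at most $2^D$, so

$$|\pi_i-\omega'a^i|\le E\qquad(i\le J_0/2).$$

In particular $\pi\ne0$. This integer sequence is annihilated by a power of $x-1$, so it is a polynomial in $i$ of some degree $g<D$. Its $(g+1)$-th difference with step $h$ vanishes. Its $g$-th difference is a nonzero integer multiple of $h^g$.

Let $X=2/(1-a^h)$, which lies in $[N^{0.45},4N^{0.45}]$. The two differences give

$$|\omega'|\le EX^{g+1},\qquad h^g\le|\omega'|(2/X)^g+2^gE\le2^{g+1}EX.$$

The first inequality implies $X^{g+1}\ge\omega^{0.94}$. Hence $g\ge1$ and $E\le X^{(g+1)/18}$. Since $h/2\ge X^{1.2}$, the second inequality gives

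$$X^{1.2g}\le2X^{1+(g+1)/18}.$$

This is false for $g\ge1$ and large $N$. ∎

We return to the proposition. Constants may now depend on $\nu$.

**Step 1: uniform components.** Split the sum into $g=\lfloor j/J\rfloor\ge M^2$ groups of $J$ consecutive terms, and a remainder. Add an independent $N(0,e^{-M/2})$ variable to each group. A perturbed group has characteristic function

$$\Phi(t)=\exp(-e^{-M/2}t^2/2)\prod_i\varphi(a^it),$$

where $\varphi$ is the characteristic function of $\nu$. Choose $t_0>0$ so that $|\varphi(t)|\le e^{-t^2/4}$ for $|t|\le t_0$.

For independent $\xi,\xi'\sim\nu$,

$$|\varphi(t)|^2\le1-8\,\mathbb E[\![t(\xi-\xi')/(2\pi)]\!]^2.$$

With probability at least $c$, we have $c\le|\xi-\xi'|\le1/c$. Lemma 2 therefore gives $|\Phi(t)|\le e^{-cM^2}$ for $t_0\le|t|\le e^{M/2}$. Beyond this range, the Gaussian term controls $\Phi$. Thus $\int_{|t|>t_0}|\Phi|=o(J^{-1/2})$.

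Let $s_1^2=\sum_ia^{2i}\in[J/16,J]$. Taylor expansion and dominated convergence give

$$\int_{|u|\le t_0s_1}|\Phi(u/s_1)-e^{-u^2/2}|\,du\to0,$$

uniformly over the groups. By Fourier inversion, the density of each perturbed group is uniformly within $o(J^{-1/2})$ of the $N(0,s_1^2)$ density. It is therefore at least $c/\sqrt J$ on $[-\sqrt J,\sqrt J]$. Each perturbed group is thus a mixture which, with probability $c$, is $\sqrt J$ times a uniform variable on $[-1,1]$.

**Step 2: Gaussian components.** Let $m=\lceil M\rceil$, and let $f_m$ be the density of a sum of $m$ independent uniform variables on $[-1,1]$. We claim that

$$f_m(x)\ge\frac{e^{-3x^2/m}}{8\sqrt m}\qquad(|x|\le m/3).\tag{17}$$

Tilt the uniform law exponentially so that its mean is $y=x/m$. This tilt minimizes the KL-divergence from the uniform law among laws of mean $y$. Comparison with the density $(1+3yu)/2$ bounds that divergence by $3y^2$. Hence $f_m(x)\ge e^{-3my^2}\tilde f_m(x)$, where $\tilde f_m$ is the density of the tilted sum. That density is log-concave, with mean $x$ and variance at most $m$. This proves (17).

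By (17), a sum of $m$ uniforms is a mixture which, with probability $c$, is an $N(0,m/6)$ variable conditioned on $[-m/3,m/3]$. The conditioning changes the law by at most $2e^{-m/3}$ in total variation.

**Step 3: the coupling.** Arrange the uniform groups from Step 1 into packets of size $m$. Apply the Chernoff bound to both mixture decompositions. There is a deterministic integer $g'\ge cg/m$ such that, outside an event of probability $Ce^{-cM}$, at least $g'$ packets are conditioned Gaussians. Select the first $g'$ of them, and select nothing on the exceptional event. Let $V$ be the sum of all unselected terms.

Conditionally on the mixture labels and on $V$, couple the selected packets maximally with independent unconditioned Gaussians. On the exceptional event, draw these Gaussians independently. Their sum is $wZ$, where $Z\sim N(0,1)$ is independent of $V$ and $w^2=Jg'm/6\ge cj$.

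The selected sum is bounded by $N$, and it equals $wZ$ outside an event of probability $CNe^{-cM}$. By the Cauchy–Schwarz inequality, their mean squared difference is at most $CN^{5/2}e^{-cM}$. The perturbations in Step 1 have total variance at most $Ne^{-M/2}$. Both quantities are at most $e^{-c'M}$ for large $N$. Any excess Gaussian variance can be moved into $V$. ∎

### 5.5. Proof of Proposition 4

Normalize $G=\lambda=1$, so that $\kappa=1/(\alpha s^2)$. Put $\tau_0=c_0\chi^{-3/2}$ and $j=\lfloor\tau_0/\alpha\rfloor$.

(i) Let $N=1/\alpha$. Condition (3) gives $C_\nu N^{9/10}\le j\le N$. Apply Proposition 3 independently in each coordinate. Then $X_j$ has a Gaussian factor with

$$w^2=c\alpha^2s^2j\ge\frac{c\tau_0}{2\kappa},\qquad \varrho^2\le\frac p\kappa\exp(-2cN^{1/20}),$$

where $c$ depends on $\nu$. By (3), $\varrho\le c_0/\chi$. Thus Assumption 2 holds with $d=w^{-2}\le C_\nu\chi^{3/2}\kappa$, and Proposition 2 gives (4).

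(ii) Let $\Sigma\succeq I$ be the covariance of $\eta_t/s$. As $\alpha\to0$, Lindeberg's theorem shows that $X_j$ converges in law to a centered Gaussian with covariance

$$\frac1\kappa\int_0^{\tau_0}e^{-uH}\Sigma e^{-uH}\,du\succeq\frac{\tau_0}{2\kappa}I.$$

Second moments also converge, so the convergence holds in the Wasserstein-2 metric. For small $\alpha$, Assumption 2 therefore holds with $w^2=\tau_0/(2\kappa)$. ∎

### 5.6. Proof of Proposition 5

We first construct a noiseless problem that overfits, using exponentially many coordinates in the spirit of Feldman (2016). We then embed it so that the loss ignores the noise. Put $T=nN$.

**The noiseless problem.** Let $m=\lceil Ce^{2n}\rceil$, and let $z$ be uniform on $\{\pm1\}^m$. Fix a smooth $h:[0,\infty)\to[0,1]$ that equals $q/4$ for $q\le3$ and is constant for $q\ge4$. Set

$$\ell_0(y,z)=1-h\Big(\sum_i(2+z[i])\,y[i]^2\Big).$$

Its first three derivatives are bounded by absolute constants. Let $\bar z$ be the sample mean. While $\|y_t\|\le1$, gradient descent with weight decay is the linear recursion

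$$y_{t+1}[i]=(1+\alpha\bar z[i]/2)\,y_t[i].$$

Put $g(u)=(1+\alpha u/2)^{2T}$, which is at most $e^n$ on $[-1,1]$. Let $\mu=\mathbb Eg(\bar z[1])\ge1$ and $y_0[i]=(2m\mu)^{-1/2}$. The linear recursion gives

$$\|y_T\|^2=\frac1{2m\mu}\sum_ig(\bar z[i]).$$

When $\|y_T\|\le1$, the generalization gap at $y_T$ is

$$\frac1{8m\mu}\sum_i\bar z[i]\,g(\bar z[i]).$$

Since $(\log g)'\ge n/2$, changing one sample sign from $-1$ to $1$ multiplies $g$ by at least $e$. Hence $\mathbb E[\bar z[1]g(\bar z[1])]\ge\frac{e-1}{e+1}\mu$. The two displayed averages thus have means $1/2$ and at least $0.057$, respectively.

By Chebyshev's inequality, with probability at least $1/2$, we have $\|y_T\|\le1$ and a gap of at least $1/20$. The function $t\mapsto\|y_t\|^2$ is convex and $\|y_0\|\le1$. On this event the whole trajectory stays in the unit ball, so the linear recursion is valid.

**The embedding.** Let $r=N^{-T-1/2}$, $K=\lceil16r^{-4}\rceil$ and $p=mK$. Let $U:\mathbb R^m\to\mathbb R^p$ repeat each coordinate $K$ times and divide by $\sqrt K$. Fix a smooth 1-periodic function $\varsigma$ that equals the identity on $[-1/3,1/3]$. Define

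$$\Psi(\theta)=U^\top\big(r\,\varsigma(\theta[i]/r)\big)_{i\le p},\qquad \ell(\theta,z)=\ell_0(\Psi(\theta),z).$$

We have $\|D\Psi\|\le C$. Since $\|U^\top x\|\le K^{-1/2}\|x\|_1$, we also have $\|D^i\Psi\|\le CK^{-1/2}r^{1-i}\le C$ for $i=2,3$. The first three derivatives of $\ell$ are therefore bounded by absolute constants.

For $t\le T$, the accumulated noise $X_t$ lies in $r\mathbb Z^p$. If $\|y\|\le1$, the coordinates of $Uy$ have modulus at most $r/4$. Hence

$$\Psi(X_t+Uy)=y,\qquad D\Psi(X_t+Uy)=U^\top.$$

Start from $\theta_0=Uy_0$. By induction, $\theta_t=X_t+Uy_t$ for every realization of the noise, so the gap is the same as in the noiseless problem. Finally, $\kappa=G^2$ and $\log p\le CnN\log N$. ∎

## 6. Conclusions

An approximate Gaussian factor in the accumulated noise is enough for mini-batch SGD to generalize at the rate $\mathcal O(1/\sqrt n)$, uniformly in time and dimension and without convexity. Under weight decay, every centered noise with i.i.d. coordinates of finite positive variance has such a factor once the learning rate is below an inverse power of $\log p$. The smallest admissible power lies between 1 and 20, and we have not determined it. Our nonconvex result uses a constant learning rate, a quadratic confining term and inserted noise. It does not cover the decaying learning rates that Chen *et al.* (2025) use for degenerate convex models.

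## References

Asadi, A.R., Abbe, E. and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds, *NeurIPS*.

Blanksby, P.E. and Montgomery, H.L. (1971). Algebraic integers near the unit circle, *Acta Arithmetica* **18**: 355–369.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms, *COLT*.

Chen, H., Mo, Z. and Yang, Z. (2025). The generalization error bound for a stochastic gradient descent family via a Gaussian approximation method, *International Journal of Applied Mathematics and Computer Science* **35**(2): 251–266.

Dupuis, B., Haddouche, M., Deligiannidis, G. and Şimşekli, U. (2025). Generalization bounds for Markov algorithms through entropy flow computations, *arXiv*: 2502.07584.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back, *NeurIPS*.

Feldman, V., Mironov, I., Talwar, K. and Thakurta, A. (2018). Privacy amplification by iteration, *FOCS*.

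Foias, C. and Prodi, G. (1967). Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2, *Rendiconti del Seminario Matematico della Università di Padova* **39**: 1–34.

Hardt, M., Recht, B. and Singer, Y. (2016). Train faster, generalize better: Stability of stochastic gradient descent, *ICML*.

Harel, I., Wolanowsky, Y., Vardi, G., Srebro, N. and Soudry, D. (2025). Temperature is all you need for generalization in Langevin dynamics and other Markov processes, *arXiv*: 2505.19087.

Konyagin, S.V. (1992). Estimates for Gaussian sums and Waring's problem modulo a prime, *Trudy Matematicheskogo Instituta imeni V.A. Steklova* **198**.

Li, J., Luo, X. and Qiao, M. (2020). On generalization error bounds of noisy gradient methods for non-convex learning, *arXiv*: 1902.00621.

Liberzon, D. and Mitra, S. (2018). Entropy and minimal bit rates for state estimation and model detection, *IEEE Transactions on Automatic Control* **63**(10).

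Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms* **30**(3): 307–358.

Mou, W., Wang, L., Zhai, X. and Zheng, K. (2018). Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints, *COLT*.

Neu, G., Dziugaite, G.K., Haghifam, M. and Roy, D.M. (2021). Information-theoretic generalization bounds for stochastic gradient descent, *arXiv*: 2102.00931.

Park, S., Şimşekli, U. and Erdogdu, M.A. (2022). Generalization bounds for stochastic gradient descent via localized ε-covers, *arXiv*: 2209.08951.

Seo, J. (2026). Sharp stationary Gaussian approximation for constant-stepsize SGD, *arXiv*: 2609.39144.

Tuci, M., Korkmaz, C., Şimşekli, U. and Birdal, T. (2026). Generalization at the edge of stability, *arXiv*: 2604.19740.

Viallard, P., Haddouche, M., Şimşekli, U. and Guedj, B. (2024). Tighter generalisation bounds via interpolation, *arXiv*: 2402.05101.

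Zhang, Y. and Xie, Q. (2026). Steady-state convergence of stochastic approximation, *arXiv*: 2609.14922.

Zhu, L., Gürbüzbalaban, M., Raj, A. and Şimşekli, U. (2023). Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent, *arXiv*: 2305.12056.
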